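# EXPONENTIALLY CONSISTENT GOODNESS OF FIT TESTS REQUIRE LINEAR STRUCTURE

Claude

*Autonomous unpublished manuscript*

A simple hypothesis $P_0$ is tested against the measures $P$ with $\sup_{f\in\mathcal F_n}|Pf-P_0f|\ge\delta$, where $\mathcal F_n$ is any class of functions bounded by 1 and $n$ is the sample size. We show that tests with uniformly exponentially small errors exist for every $\delta>0$ only if the classes are built from few linear spaces of dimension proportional to $n$. That is, for all $\varepsilon,\eta>0$ there is a $C$ such that, for large $n$, some $e^{\eta n}$ spaces of dimension at most $Cn$ approximate every member of $\mathcal F_n$ within $\varepsilon$ in $L^1(P_0)$, by a function of mean square at most $C$. Conversely, suppose that $C$ can be chosen independently of $\eta$. Then such tests exist against alternatives with uniformly bounded densities, and against all alternatives if the approximations are uniformly bounded majorants. The two conditions coincide for partitions, where they give Barron's theorem. An example shows that the necessary condition is not sufficient in general. When it fails, some prior with $P_0$ in its Kullback–Leibler support has an inconsistent posterior.

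**1. Introduction.** We observe independent random variables $X_1,\dots,X_n$ with common distribution $P$ and test whether $P=P_0$. Following Barron (1989), a sequence of tests is called *uniformly exponentially consistent* (UEC) if, for some $r>0$ and all large $n$, none of its error probabilities exceeds $e^{-rn}$. Barron asked which distances $d_n$ admit UEC tests against $\{P:d_n(P,P_0)\ge\delta\}$ for every $\delta>0$. The question also matters for Bayes procedures, since such tests make the posterior consistent in $d_n$ whenever $P_0$ is in the Kullback–Leibler support of the prior [Schwartz (1965)].

We study the question for all distances of the form

$$d_n(P,P_0)=\sup_{f\in\mathcal F_n}|Pf-P_0f|,\tag{1.1}$$

where $Pf=\int f\,dP$ and $\mathcal F_n$ is a class of measurable functions with values in $[-1,1]$.

One source of UEC tests is uniform convergence of the empirical distribution [Hoeffding and Wolfowitz (1958)], which is governed by an entropy of order $o(n)$ [Vapnik and Chervonenkis (1971)]. Barron found a second source. For the variation distance on a partition, UEC tests exist exactly when the effective number of cells is $O(n)$, although the empirical distribution need not then converge. Entropy does not account for this. A class of $e^{cn}$ independent signs also has entropy of order $n$, and it admits no UEC test for small $\delta$.

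Partitions are now well understood [Paninski (2008), Huang and Meyn (2013), Diakonikolas, Gouleakis, Peebles and Price (2018) and Zhang (2026)]. For general hypotheses there are criteria stated through topologies or convex hulls of measures [Le Cam and Schwartz (1960) and Larsson, Ruf and Ramdas (2026)]. In Gaussian models, Baraud (2002) and Jia and Polyanskiy (2025) relate testing to approximation for sets with coordinate symmetries. Abdalla, Paouris and Vershynin (2026) give a lower bound for arbitrary sets through a correlation functional. We know of no earlier result that derives linear structure in an arbitrary class from the existence of a test.

The main result of this paper is that every class which admits UEC tests for all $\delta$ is a combination of the two known kinds. We cover $\mathcal F_n$ by linear spaces of dimension $Cn$ instead of by points, and let $h(\varepsilon,C)$ be the exponential growth rate of the number of spaces needed. UEC tests can exist for all $\delta$ only if $h(\varepsilon,C)\to0$ as $C\to\infty$, for every $\varepsilon$ (Section 5). No convexity, symmetry or smoothness is assumed. The conclusion holds even if the tests need only work against densities between $1/2$ and $3/2$.

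In the other direction, UEC tests against bounded densities exist if $h(\varepsilon,C)$ vanishes for some $C$, or tends to 0 faster than a fixed power of $C$ (Section 3). A version with majorants covers all alternatives. This is the easier half. It combines tests on many subspaces, as in Baraud, Huet and Laurent (2003). For bounded densities the two conditions therefore differ only in the speed with which $h$ tends to 0. Some requirement on the speed cannot be avoided (Example 3), and we do not determine the exact one.

The necessity proof rests on a theorem about detection in Gaussian noise (Section 4). If a random signal of energy $s$ can be detected with errors exponentially small in $s$, then its projection on some subspace of dimension $O(s)$ has a large exponential moment. Section 6 treats posterior distributions.

**2. Preliminaries.** We may assume that $\mathcal F_n=-\mathcal F_n$. Inner products and norms $\|\cdot\|$ of functions are those of $L^2(P_0)$. For vectors and tensors, $|\cdot|$ is the Euclidean norm. A scalar added to a matrix stands for a multiple of the identity, and all projections are orthogonal. Tests may be randomized; removing the randomization at most doubles the errors [Barron (1989), Section 2].

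DEFINITION. A linear space of square integrable functions *$(\varepsilon,C)$-approximates* $f$ if it contains a $g$ with

$$P_0|f-g|\le\varepsilon,\qquad P_0g^2\le C.$$

For $C\ge1$, let $N_n(\varepsilon,C)$ be the least number of spaces of dimension at most $Cn$ such that every $f\in\mathcal F_n$ is $(\varepsilon,C)$-approximated by one of them. The *residual entropy* is

$$h(\varepsilon,C)=\limsup_{n\to\infty}n^{-1}\ln N_n(\varepsilon,C).$$

It is nonincreasing in $C$, and $h(\varepsilon,\infty)$ denotes its limit. Approximation from a list of subspaces is the subject of the nonlinear widths of Temlyakov (1998).

We use the following standard facts. Write $D(\cdot\|\cdot)$ for Kullback–Leibler divergence and $I(\cdot\,;\cdot)$ for mutual information. The Donsker–Varadhan inequality is

$$Qg\le D(Q\|P)+\ln Pe^g.\tag{2.1}$$

Let $\nu$ be a probability measure on $\mathbb R^p$ with density proportional to $e^{-V}$. Assume that $\nabla^2V\succeq1/t$ and that the derivatives of $V$ of order two and higher are bounded. The inequality of Brascamp and Lieb (1976), applied to $\nu$ and to its exponential tilts, gives for $Y\sim\nu$

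$$\operatorname{Cov}Y\preceq E(\nabla^2V)^{-1},\qquad Ee^{\langle v,Y-EY\rangle}\le e^{t|v|^2/2}.\tag{2.2}$$

Let $Z_\tau^y$ be the diffusion with generator $\mathcal L=\Delta-\nabla V\cdot\nabla$ started at $y$, and let $\mathbf P_\tau$ be its semigroup. The Jacobian $\mathcal J_\tau=\partial Z^y_\tau/\partial y$ has operator norm at most $e^{-\tau/t}$. For a vector field $\omega$ put

$$\mathbf Q_\tau\omega(y)=E[\mathcal J_\tau^{T}\omega(Z_\tau^y)].$$

Then $\nabla\mathbf P_\tau=\mathbf Q_\tau\nabla$. Moreover $\mathbf Q_\tau=e^{-\tau\mathcal A}$ on $L^2(\nu;\mathbb R^p)$, where $\mathcal A=-\mathcal L+\nabla^2V$ is self-adjoint [Helffer and Sjöstrand (1994)]. Since $\mathcal A\succeq\nabla^2V$,

$$\int_0^\infty E_\nu|\mathbf Q_\tau\omega|^2\,d\tau=\tfrac12E_\nu\langle\omega,\mathcal A^{-1}\omega\rangle\le\tfrac12E_\nu\langle\omega,(\nabla^2V)^{-1}\omega\rangle.\tag{2.3}$$

Finally we need two concentration inequalities. For a product measure on $n$ coordinates and the Hamming distance $d_H$, the bounded differences inequality [McDiarmid (1989)] gives

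$$\Pr(A)\Pr\{d_H(\cdot,A)>u\}\le e^{-u^2/n}.\tag{2.4}$$

For a vector $\sigma$ of $n$ independent signs, a matrix $0\preceq\Gamma\preceq1$ and $0<x\le1$, the Hanson–Wright inequality [Rudelson and Vershynin (2013)] gives, with an absolute constant $c>0$,

$$\Pr\{\langle\sigma,\Gamma\sigma\rangle-\operatorname{tr}\Gamma\ge xn\}\le2e^{-cx^2n}.\tag{2.5}$$

**3. Uniformly powerful tests for linear spaces of dimension $O(n)$.** We first construct a test for a single space. It requires a variance bound in only one direction, which will allow unbounded alternatives.

LEMMA 1. *There is an absolute constant $c_0>0$ with the following property. Let $L\ge1$, $0<\delta\le1$ and $\rho=c_0\delta^3/L$. Let $Z_1,\dots,Z_n$ be i.i.d. vectors with $|Z_i|^2\le Ln$. Consider the hypothesis that $Z_1$ and $-Z_1$ have the same law, against the alternative that for some $|\xi|\le1$,*

$$E\langle\xi,Z_1\rangle\ge\delta,\qquad E\langle\xi,Z_1\rangle^2\le1.$$

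*For $n\ge n_0(\rho)$ there is a test with error probabilities at most $\exp(-\rho^6n/2)$.*

PROOF. Put $\Lambda=2Ln/\delta$. For $S\subset\{1,\dots,n\}$ let

$$\Gamma_{ij}=\Big\langle Z_i,\Big(\Lambda+\sum_{l\in S}Z_lZ_l^T\Big)^{-1}Z_j\Big\rangle\quad(i,j\in S),\qquad T_S=\sum_{i\ne j}\Gamma_{ij}.$$

Then $0\preceq\Gamma\preceq1$, so $T_S\le n$. We reject if $T_S\ge2\rho n$ for some $S$ which omits at most $\rho^3n$ indices.

Under the null hypothesis we may multiply the $Z_i$ by independent signs. By (2.5), each $S$ causes rejection with probability at most $2e^{-c\rho^2n}$. There are at most $\exp\{n\rho^3\ln(e/\rho^3)\}$ sets $S$. This gives the type I bound when $c_0$ is small.

Consider an alternative, and write $T$ for the statistic of the full sample. Condition on $Z_3,\dots,Z_n$. Put $R=(\Lambda+\sum_{l\ge3}Z_lZ_l^T)^{-1}$ and $a_{ij}=\langle Z_i,RZ_j\rangle$ for $i,j\le2$. The Woodbury formula gives

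$$\Gamma_{12}=\frac{a_{12}}{(1+a_{11})(1+a_{22})-a_{12}^2}=\sum_{k\ge0}\frac{a_{12}^{2k+1}}{(1+a_{11})^{k+1}(1+a_{22})^{k+1}}.$$

Every term is a positive semidefinite kernel in $(Z_1,Z_2)$ and so has nonnegative mean. The first term has mean $\langle v,Rv\rangle$, where $v$ is the conditional mean of $Z_1/(1+a_{11})$. Since $a_{11}\le\delta/2$, we have $\langle\xi,v\rangle\ge\delta/2$. Hence

$$\langle v,Rv\rangle\ge\frac{\delta^2}{4\langle\xi,R^{-1}\xi\rangle}.$$

Also $E\langle\xi,R^{-1}\xi\rangle\le\Lambda+n\le3Ln/\delta$. By Jensen's inequality, $ET\ge(n-1)\delta^3/(12L)\ge4\rho n$ if $c_0\le1/100$ and $n\geq2$. Therefore $\Pr\{T\ge3\rho n\}\ge\rho$.

Next, deleting one index lowers $T_S$ by at most 1. Indeed,

$$\sum_{i,j}\Gamma_{ij}=\max_w\Big\{\sum_{i\in S}\big(2\langle w,Z_i\rangle-\langle w,Z_i\rangle^2\big)-\Lambda|w|^2\Big\},$$

each summand is at most 1, and deletion does not increase $\operatorname{tr}\Gamma$.

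By (2.4), except with probability $\rho^{-1}e^{-\rho^6n}$, the sample differs in at most $\rho^3n$ places from a sample with $T\ge3\rho n$. The set $S$ on which they agree has $T_S\ge2\rho n$, so the test rejects. □

THEOREM 1. (a) *Suppose that $\liminf_{C\to\infty}C^{21}h(\varepsilon,C)=0$ for every $\varepsilon>0$, as is the case if $h(\varepsilon,C)=0$ for some $C=C(\varepsilon)$. Then for all $\delta>0$ and $b\ge1$ there is a UEC test against*

$$\{P:d_n(P,P_0)\ge\delta,\ dP/dP_0\le b\}.$$

(b) *Suppose that for every $\varepsilon>0$ there are a constant $C$ and $e^{o(n)}$ linear spaces of dimension at most $Cn$, such that every $f\in\mathcal F_n$ has a $g$ in one of them with $f\le g\le C$ everywhere and $P_0(g-f)\le\varepsilon$. Then for every $\delta>0$ there is a UEC test against $\{P:d_n(P,P_0)\ge\delta\}$.*

PROOF. We may take $\delta\le1$ and $C\ge1$. Draw an auxiliary sample $X_1',\dots,X_n'$ from $P_0$. We apply Lemma 1 once for each space, and reject if any of these tests rejects. For an alternative $P$, fix $f\in\mathcal F_n$ with $(P-P_0)f\ge3\delta/4$.

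Given a space, let $\psi$ be a vector of its members forming an orthonormal basis in $L^2(P_0)$. Let $A=\{|\psi|^2>Ln\}$, so that $P_0(A)\le C/L$. After adding a null set to $A$, every $g$ in the space equals $\langle\xi,\psi\rangle$ off $A$, with $|\xi|=\|g\|$.

(a) Take $\varepsilon=\delta/(4b)$ and $L=16b^2C^2/\delta^2$. If $g$ approximates $f$, then

$$(P-P_0)(g1_{A^c})\ge\tfrac34\delta-b\varepsilon-b\sqrt{CP_0(A)}\ge\delta/4.$$

Let $\tilde\psi=\psi1_{A^c}$ and $Z_i=(\tilde\psi(X_i)-\tilde\psi(X_i'))/(2\sqrt b)$. Lemma 1 applies in the direction $\xi/\sqrt C$, with $\delta/(8\sqrt{bC})$ in place of $\delta$. Its exponent has the form $c(\delta,b)C^{-21}$. Choose $C$ so that this exceeds $h(\varepsilon,C)$. Then the sum of the type I errors is exponentially small. The type II error is at most that of the test for the space containing $g$.

(b) Take $\varepsilon=\delta/4$ and $L=8C^2/\delta$. The function $\tilde g=g1_{A^c}+C1_A$ majorizes $f$, and $P_0(\tilde g-f)\le\delta/2$. Thus $(P-P_0)\tilde g\ge\delta/4$. Let $\tilde\psi=(\psi1_{A^c},1_A)$ and $Z_i=(\tilde\psi(X_i)-\tilde\psi(X_i'))/2$. The inner product of $Z_i$ with $(\xi,C)/(2C)$ is bounded by 1 and has mean at least $\delta/(16C)$. So Lemma 1 applies with a fixed positive exponent, and there are only $e^{o(n)}$ tests. □

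EXAMPLE 1. Let $\mathcal F_n$ consist of the functions with values $\pm1$ which are constant on the cells of a partition. Then $d_n$ is the variation distance on the partition. Let $m_n(\beta)$ be the least number of cells with total probability greater than $1-\beta$. If $m_n(\beta)=O(n)$ for every $\beta>0$, then (b) holds with a single space: replace $f$ by 1 outside the largest cells.

In any case, the cells of probability at most $1/m_n(\beta)$ have total probability at least $\beta$. By Hoeffding's inequality, a function with random signs is within $\beta/2$ of a given function in $L^1$ with probability at most $\exp\{-\beta^2m_n(\beta)/8\}$. A ball of radius $\sqrt C$ in dimension $Cn$ has a $\beta/4$-net of size $e^{O(n)}$. So $h(\beta/4,\infty)=\infty$ whenever $m_n(\beta)/n$ is unbounded. Thus Theorem 1 and Theorem 3 below contain Theorems 1 and 2 of Barron (1989).

EXAMPLE 2. Let $\mathcal F_n$ consist of $\lceil e^{cn}\rceil$ independent symmetric signs and their negatives, and let $\varepsilon<1$. If a space $(\varepsilon,C)$-approximates $f$, then the projection of $f$ on it has squared norm at least $(1-\varepsilon)^2/C$. By Bessel's inequality, a space of dimension $Cn$ approximates only $O(n)$ members. Hence $h(\varepsilon,\infty)=c$.

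**4. Detection in Gaussian noise.** In this section $\theta$ is a random vector in $\mathbb R^p$ with finitely many values, and $|\theta|^2\le s$ for some $s\ge1$. None of the bounds depends on $p$.

Let $Y_t=t\theta+W_t$, where $W$ is an independent Brownian motion, and let

$$F_t(y)=\ln E\exp\{\langle y,\theta\rangle-t|\theta|^2/2\}.$$

The first three derivatives of $F_t$ at $Y_t$ are the posterior mean $m$, covariance matrix $H$ and third central moment tensor $\kappa$ of $\theta$. The filtering equations, familiar from stochastic localization [Eldan (2013)], are

$$dm=H\,d\tilde W,\qquad dH=\sum_l\kappa_{\cdot\cdot l}\,d\tilde W_l-H^2\,dt,\tag{4.1}$$

where $\tilde W_t=Y_t-\int_0^tm$ is a Brownian motion. They show that $E|m_t|^2$ is nondecreasing. Together with Girsanov's theorem they give

$$\int_1^2E\operatorname{tr}H^2\,dt\le s,\qquad D(\operatorname{law}Y_1\|\operatorname{law}W_1)\le\tfrac12E|m_1|^2.\tag{4.2}$$

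For $\mu>0$ define

$$e_t(\mu)=E|m|^2+E\operatorname{tr}\{H^2(\mu+H)^{-1}\}.$$

This quantity is at most $s$ and is nonincreasing in $\mu$. It measures the energy carried by the posterior mean and by the eigenvalues of $H$ above $\mu$.

Let $x_1,\dots,x_p$ be the eigenvalues of $H$. Writing $\kappa$ in a corresponding orthonormal basis, put

$$J=\sum_{i,j,l}\frac{\lambda\,\kappa_{ijl}^2}{(\lambda+x_i)(\lambda+x_j)}.$$

LEMMA 2. *For every $\lambda>0$, $\int_1^2EJ\,dt\le2s$.*

PROOF. The process $\lambda\ln\det(1+H/\lambda)$ takes values in $[0,s]$. By (4.1) and Itô's formula, its drift is $-\lambda\operatorname{tr}\{H^2(\lambda+H)^{-1}\}-J/2$. Integrate the expected drift over $[1,2]$. □

Now fix $t\in[1,2]$ and an integer $k\ge1$, and write $Y=Y_t$. Given $Y$, draw $\theta_1,\dots,\theta_{k+1}$ from the posterior, independently of each other and of $\theta$. Let $U$ denote this collection and let $z$ be its sum. The law of $Y$ has density $e^{F_t}$ with respect to that of $W_t$, and each draw contributes a factor $e^{\langle y,\theta_j\rangle-F_t(y)}$. So the conditional density of $Y$ given $U$ is proportional to $e^{-V}$, where

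$$V(y)=\frac{|y|^2}{2t}+kF_t(y)-\langle z,y\rangle,\qquad\nabla^2V=\frac1t+kH.\tag{4.3}$$

LEMMA 3. $I(\theta;U)\le t\,e_t(1/(tk))$.

PROOF. Since $\theta$ and $U$ are independent given $Y$,

$$I(\theta;U)=I(\theta;Y)-I(\theta;Y\mid U).$$

The first term is at most $tE|\theta|^2/2$. Put $\bar Y=E(Y\mid U)$. By (2.1) and the second inequality of (2.2),

$$I(\theta;Y\mid U)\ge E\langle\theta,Y-\bar Y\rangle-\tfrac t2E|\theta|^2=E\langle m,Y-\bar Y\rangle-\tfrac t2E|\theta|^2.$$

Integration by parts given $U$ yields $E\langle\nabla V(Y),Y-\bar Y\rangle=p$. With (4.3) and the first inequality of (2.2), this gives

$$kE\langle m,Y-\bar Y\rangle=p-t^{-1}E|Y-\bar Y|^2\ge E\operatorname{tr}\{1-(1+tkH)^{-1}\}.$$

Consequently

$$I(\theta;U)\le tE|\theta|^2-tE\operatorname{tr}\{H(1+tkH)^{-1}\}.$$

Now substitute $E|\theta|^2=E|m|^2+E\operatorname{tr}H$. □

We will show that $U$ nevertheless locates much of the leading eigenspace of $H$. The tool is a logarithmic Sobolev inequality for matrix valued functions in which part of the gradient is discounted. Its proof follows the method of Bakry and Émery (1985); for other matrix valued inequalities of this type see Gao, Junge and LaRacuente (2020). For $\lambda>0$ let

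$$\phi(y)=(\lambda+y)\ln(1+y/\lambda)-y.$$

LEMMA 4. *Let $\nu$ and $V$ be as in Section 2, with $t\le2$. Let $B$ be a smooth function on $\mathbb R^p$, bounded together with its derivatives, whose values are positive semidefinite matrices. Suppose that $\partial_lB=\omega_l+\omega_l'$, where $\omega_l$ and $\omega'_l$ are bounded measurable symmetric matrices. Let $\omega'_{ij}$ be the vector with coordinates $(\omega'_l)_{ij}$. Then, with expectations under $\nu$,*

$$E\operatorname{tr}\phi(B)-\operatorname{tr}\phi(EB)\le2E\sum_l\operatorname{tr}\{\omega_l(\lambda+B)^{-1}\omega_l\}+\frac1\lambda E\sum_{i,j}\langle\omega'_{ij},(\nabla^2V)^{-1}\omega'_{ij}\rangle.$$

PROOF. Write $q(\omega,B)=\sum_l\operatorname{tr}\{\omega_l(\lambda+B)^{-1}\omega_l\}$. Let $B_\tau=\mathbf P_\tau B$, which tends to $EB$ as $\tau\to\infty$. Integration by parts gives

$$-\frac d{d\tau}E\operatorname{tr}\phi(B_\tau)=E\sum_l\operatorname{tr}\{\partial_l\ln(\lambda+B_\tau)\,\partial_lB_\tau\}\le Eq(\nabla B_\tau,B_\tau).$$

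The inequality follows in an eigenbasis of $B_\tau$ from $(\ln a-\ln b)/(a-b)\le(1/a+1/b)/2$.

We have $\nabla B_\tau=\mathbf Q_\tau\omega+\mathbf Q_\tau\omega'$, with $\mathbf Q_\tau$ acting on the index $l$. Therefore

$$q(\nabla B_\tau,B_\tau)\le2q(\mathbf Q_\tau\omega,B_\tau)+\frac2\lambda\sum_{i,j}|\mathbf Q_\tau\omega'_{ij}|^2.$$

The function $q$ is jointly convex. Applying a matrix of norm at most $e^{-\tau/2}$ to the index $l$ multiplies $q$ by at most $e^{-\tau}$. By Jensen's inequality,

$$q(\mathbf Q_\tau\omega,B_\tau)\le e^{-\tau}\,\mathbf P_\tau q(\omega,B).$$

Take expectations, integrate over $\tau>0$ and apply (2.3) to the terms in $\omega'$. □

THEOREM 2. *For every $\gamma>0$ there is a $\zeta\in(0,1]$, depending only on $\gamma$, with the following property. If*

$$\ln E\exp\{16|\Pi\theta|^2\}\le\zeta s\quad\text{for every projection $\Pi$ of rank at most }s/\zeta,\tag{4.4}$$

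*then $D(\operatorname{law}(\theta+W_1)\|\operatorname{law}W_1)\le\gamma s$.*

PROOF. The plan is as follows. By (4.4), locating a small subspace which holds energy $x$ of the signal costs about $16x$ units of information. The posterior draws $U$ contain at most $2e_t$ units, yet they locate a subspace holding energy about $e_t/4$. This forces $e_t$ to be small. The use of many posterior draws is reminiscent of Subag (2018). The way we exploit the symmetry of $\kappa$ is suggested by Guan (2024).

Fix $0<\lambda\le1/16$ with $\zeta\le\lambda/2$. Put $\ell=\ln(1/\lambda)$ and $k=\lceil\lambda^{-5}\rceil$, and fix $t\in[1,2]$. Let

$$B=H(1+\lambda H)^{-1},\qquad\bar B=E(B\mid U).$$

Then $B\preceq H$ and $B\preceq1/\lambda$. In an eigenbasis of $H$,

$$(\partial_lB)_{ij}=c_ic_j\kappa_{ijl},\qquad c_i=(1+\lambda x_i)^{-1}.$$

We apply Lemma 4 to the conditional law (4.3). Let $\omega$ be the part of $\nabla B$ for which the direction $l$ has $x_l\le\lambda$, and let $\omega'$ be the rest. Since $c_j\le1$, we have $c_j/(\lambda+c_jx_j)\le1/(\lambda+x_j)$. Thus

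$$\sum_l\operatorname{tr}\{\omega_l(\lambda+B)^{-1}\omega_l\}\le\sum_{i,j,l}\frac{\kappa_{ijl}^2\,1_{\{x_l\le\lambda\}}}{\lambda+x_j}\le\sum_{i,j,l}\frac{2\lambda\,\kappa_{ijl}^2}{(\lambda+x_j)(\lambda+x_l)}=2J.$$

The last equality uses the symmetry of $\kappa$ in its three indices.

For the remaining directions, $\nabla^2V$ has eigenvalues at least $k\lambda$. Also $c_i\le\lambda^{-1}(\lambda+x_i)^{-1}$. Hence

$$\frac1\lambda\sum_{i,j}\langle\omega'_{ij},(\nabla^2V)^{-1}\omega'_{ij}\rangle\le\frac1{k\lambda^2}\sum_{i,j,l}c_ic_j\kappa_{ijl}^2\le\frac J{k\lambda^5}\le J.$$

Averaging Lemma 4 over $U$, we obtain

$$E\operatorname{tr}\phi(B)\le E\operatorname{tr}\phi(\bar B)+5EJ.\tag{4.5}$$

Let $\Pi$ be the projection on the span of $z$ and of the eigenvectors of $\bar B$ with eigenvalues above $\lambda$. It is a function of $U$, and its rank is at most $1+s/\lambda\le s/\zeta$. For $0\le y\le1/\lambda$,

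$$\tfrac12\ell\,y1_{\{y\ge\sqrt\lambda\}}-y\le\phi(y)\le y\ln(1+y/\lambda)\le2\ell\,y1_{\{y>\lambda\}}+y.$$

Insert these bounds in (4.5), and use $E\operatorname{tr}\Pi\bar B=E\operatorname{tr}\Pi B\le E\operatorname{tr}\Pi H$. The eigenvalues $y_i=c_ix_i$ of $B$ then satisfy

$$E\sum_iy_i1_{\{y_i\ge\sqrt\lambda\}}\le4E\operatorname{tr}\Pi H+\frac{4s+10EJ}\ell.\tag{4.6}$$

We always have $x_i\le y_i+\lambda x_i^2$, and $y_i<\sqrt\lambda$ implies $x_i\le2\sqrt\lambda$. Therefore

$$\frac{x_i^2}{\lambda^{1/4}+x_i}\le y_i1_{\{y_i\ge\sqrt\lambda\}}+\lambda x_i^2+2\lambda^{1/4}x_i.$$

Since $z$ is in the range of $\Pi$,

$$E|m-\Pi m|^2\le E|m-z/(k+1)|^2\le s/k.$$

Conditional independence gives $E|\Pi\theta|^2=E|\Pi m|^2+E\operatorname{tr}\Pi H$. Combining these facts with (4.6),

$$e_t(\lambda^{1/4})\le4E|\Pi\theta|^2+\frac sk+\lambda E\operatorname{tr}H^2+2\lambda^{1/4}s+\frac{4s+10EJ}\ell.\tag{4.7}$$

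Next apply (2.1) to the conditional law of $\theta$ given $U$. By (4.4), Lemma 3 and the inequality $1/(tk)\ge\lambda^6$,

$$16E|\Pi\theta|^2\le I(\theta;U)+\zeta s\le2e_t(\lambda^6)+\zeta s.$$

Substitute this in (4.7) and integrate over $t$, using (4.2) and Lemma 2. The error terms total at most

$$s\big(\lambda/8+\lambda^5+\lambda+2\lambda^{1/4}+24/\ell\big)\le28s/\ell.$$

Put $\bar e(\mu)=\int_1^2e_t(\mu)\,dt$ and $\mu=\lambda^{1/4}$. We have shown that

$$\bar e(\mu)\le\tfrac12\bar e(\mu^{24})+\frac{7s}{\ln(1/\mu)}\qquad\text{whenever }\mu\le\tfrac12\text{ and }\zeta\le\tfrac12\mu^4.\tag{4.8}$$

Choose $\mu\le1/2$ and an integer $j\ge1$ with $14/\ln(1/\mu)\le\gamma$ and $2^{-j}\le\gamma$. Set $\zeta=\mu^{24^j}$. Then (4.8) can be iterated $j$ times. As $\bar e\le s$, this gives $\bar e(\mu)\le2\gamma s$. Finally $E|m_1|^2\le\bar e(\mu)$, and (4.2) completes the proof. □

**5. Converse: Necessity of the linear structure.** To use Theorem 2 we convert a test based on the sample into a test in Gaussian noise. The device is unbiased estimation by Hermite polynomials, as in Lepski, Nemirovski and Spokoiny (1999), applied here to the power function.

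LEMMA 5. *Let $S$ be a finite dimensional space of bounded functions with $P_0$-mean 0, and let $G$ be a standard normal vector in $S$. For $u\in S$ with $u\ge-1/2$, put $dP_u=(1+u)\,dP_0$. For every critical function $\varphi$ of $n$ observations there is a set $A\subset S$ such that, for all these $u$,*

$$\Pr\{\sqrt{2n}\,u+G\in A\}\le4P_u^n\varphi,\qquad\Pr\{\sqrt{2n}\,u+G\notin A\}\le4P_u^n(1-\varphi).$$

PROOF. We may take $\varphi$ symmetric. The function

$$\Phi(u)=\int\varphi\prod_i(1+u(x_i))\,dP_0^n$$

is a polynomial on $S$. Gaussian convolution is invertible on polynomials, so there is a polynomial $T$ with $ET(\sqrt{2n}\,u+G)=\Phi(u)$ for all $u\in S$. Its Hermite expansion gives

$$ET(\sqrt{2n}\,u+G)^2=\sum_k\frac{|\nabla^k\Phi(u)|^2}{k!\,(2n)^k}.$$

Fix $u\ge-1/2$. Let $\varphi_0,\dots,\varphi_n$ be the degenerate kernels in the Hoeffding decomposition of $\varphi$ under $P_u$. Then, for $v\in S$,

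$$P_u^n\varphi^2=\sum_k\binom nkP_u^k\varphi_k^2,\qquad\Phi(u+v)=\sum_k\binom nk\int\varphi_k\,v^{\otimes k}\,dP_0^k.$$

Since $P_0\le2P_u$, it follows that

$$|\nabla^k\Phi(u)|^2\le\Big\{k!\binom nk\Big\}^2\,2^kP_u^k\varphi_k^2.$$

As $k!\binom nk\le n^k$, we conclude that $ET^2\le P_u^n\varphi^2\le P_u^n\varphi$. The same argument for $1-\varphi$ gives $E(1-T)^2\le P_u^n(1-\varphi)$. Take $A=\{T\ge1/2\}$ and apply Markov's inequality. □

We can now prove the main result. Let

$$K_n(\delta)=\{P:d_n(P,P_0)\ge\delta,\ \tfrac12\le dP/dP_0\le\tfrac32\}.$$

THEOREM 3. *If for every $\delta>0$ there is a UEC test of $P_0$ against $K_n(\delta)$, then $h(\varepsilon,\infty)=0$ for every $\varepsilon>0$.*

*More precisely, for every $r>0$ there is a $C=C(r)$ with the following property. Let $0<\varepsilon,\eta\le1$, let $\delta=2^{-13}\varepsilon^2\sqrt\eta$ and let $n\ge n_0(r,\varepsilon,\eta)$. If $N_n(\varepsilon,C)>e^{\eta n}$, then there is a finitely supported prior on $K_n(\delta)$ for which no test has type I error and average type II error both at most $e^{-rn}$.*

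PROOF. The second statement implies the first. To prove it, we remove from the members of $\mathcal F_n$ whatever a small linear space can explain. The remainders will be bounded, will still be correlated with the class, and will satisfy (4.4).

Let $\zeta$ be given by Theorem 2 for $\gamma=r/2$. Put

$$M=\lceil32/\zeta\rceil,\qquad C=1+M/\zeta,\qquad s=\eta n/32.$$

Say that a space *serves* $f$ if it has dimension at most $Cn$ and $(\varepsilon/8,C)$-approximates $f$.

We first pass to a finite class. Choose a subset of $\mathcal F_n$ with pairwise $L^1$ distances greater than $\varepsilon/2$, adding members until it is maximal or has $\lceil e^{n^2}\rceil$ of them. We claim that $e^{\eta n}$ spaces cannot serve all of this subset. If it is maximal, this follows from $N_n(\varepsilon,C)>e^{\eta n}$. Otherwise, note that approximants of distinct members are $\varepsilon/4$-separated in $L^2$. So one space serves at most $(1+8\sqrt C/\varepsilon)^{Cn}$ members, and the claim holds for large $n$.

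Consequently there is a nonempty finite $\mathcal G\subset\mathcal F_n$ such that

$$\text{every space serves at most a fraction }e^{-\eta n/2}\text{ of }\mathcal G.\tag{5.1}$$

For if not, a greedy choice would serve the whole separated subset with $O(n^2e^{\eta n/2})$ spaces.

Let $\mathcal K$ be the set of functions $u$ with values in $[-1,1]$ and $P_0u=0$. For a positive semidefinite operator $A$ of finite rank on $L^2(P_0)$, define

$$R_A(f)=\max_{u\in\mathcal K}\{\langle f,u\rangle-\langle u,(1+A)u\rangle\},\qquad\Psi(A)=\ln\frac1{|\mathcal G|}\sum_{f\in\mathcal G}e^{-\eta nR_A(f)}.$$

Then $0\le R_A\le1/4$ and $-\eta n/4\le\Psi\le0$. Let $\Psi_j$ be the supremum of $\Psi$ over sums of $j$ projections, each of rank at most $s/\zeta$. For some $0\le j<M$ we have $\Psi_{j+1}-\Psi_j\le\eta n/(4M)$. Fix a sum $A$ of $j$ such projections with $\Psi(A)\ge\Psi_j-\eta n/(4M)$. For every projection $\Pi$ of rank at most $s/\zeta$,

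$$\Psi(A+\Pi)-\Psi(A)\le\frac{\eta n}{2M}\le\frac{\zeta s}2.\tag{5.2}$$

Let $u_f$ be the maximizer in $R_A(f)$. By strong concavity,

$$R_{A+\Pi}(f)\le R_A(f)-\inf_u\{\|u-u_f\|^2+\|\Pi u\|^2\}=R_A(f)-\tfrac12\|\Pi u_f\|^2.$$

Let $\nu$ be the probability on $\mathcal G$ proportional to $e^{-\eta nR_A(f)}$. Since $\eta n/2=16s$, inequality (5.2) gives

$$\ln E_\nu\exp\{16s\|\Pi u_f\|^2\}\le\zeta s/2.\tag{5.3}$$

Next we show that $R=R_A(f)$ is seldom small. Put

$$w=f-2(1+A)u_f,\qquad Q=\langle u_f,(1+A)u_f\rangle.$$

The first order condition for the maximum is

$$\langle w,u\rangle\le\langle w,u_f\rangle=R-Q\qquad\text{for all }u\in\mathcal K.$$

Taking $u=0$ gives $Q\le R$. Taking $u=(\sigma-P_0\sigma)/2$, where $\sigma$ is the sign of $w-P_0w$, gives $P_0|w-P_0w|\le2R$.

Let $g=2Au_f+P_0w$. Then $f-g=w-P_0w+2u_f$ and $P_0g=P_0f$. Since $A\preceq M$,

$$P_0|f-g|\le2R+2\sqrt R\le4\sqrt R,\qquad P_0g^2\le1+4MQ\le C.$$

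The span of the constants and the range of $A$ has dimension at most $1+Ms/\zeta\le Cn$. This one space therefore serves every $f$ with $R_A(f)\le2^{-10}\varepsilon^2$. The density of $\nu$ relative to the uniform distribution is at most $e^{\eta n/4}$. By (5.1), these $f$ have $\nu$-probability at most $e^{-\eta n/4}$, which is below $1/2$ for large $n$.

Draw $f$ from $\nu$ conditioned on $R_A(f)>2^{-10}\varepsilon^2$, and let $P$ have density $1+\sqrt\eta\,u_f/8$. This defines the prior. It is carried by $K_n(\delta)$, because

$$d_n(P,P_0)\ge\frac{\sqrt\eta}8\langle f,u_f\rangle\ge\frac{\sqrt\eta}8R_A(f)\ge\delta.$$

The corresponding signal in Lemma 5 is $\theta=\sqrt s\,u_f$, regarded as a vector in the span of the $u_f$. Conditioning increases the left side of (5.3) by at most $\ln2$, so $\theta$ satisfies (4.4) for large $n$. By Theorem 2,

$$D(\operatorname{law}(\theta+G)\|\operatorname{law}G)\le rs/2\le rn/2.\tag{5.4}$$

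Suppose that a test had type I error and average type II error at most $e^{-rn}$. Lemma 5 would give a set with probability at most $4e^{-rn}$ for $G$ and at least $1-4e^{-rn}$ for $\theta+G$. The divergence would then be at least $(1-4e^{-rn})(rn-\ln4)-\ln2$. This contradicts (5.4) for large $n$. □

REMARK. Theorem 3 limits how sensitive a testable distance can be. For a linear space $S$, let $\chi_S(P)$ be the norm of the projection of $dP/dP_0-1$ on $S$. This is the distance behind the smooth test of Neyman (1937), and behind the chi-square test when $S$ comes from a partition. Suppose that $d_n$ admits UEC tests for all $\delta$. Then for all $\varepsilon,\eta>0$ there are a $C$ and, for large $n$, at most $e^{\eta n}$ spaces $S_j$ of dimension at most $Cn$ such that

$$d_n(P,P_0)\le b\varepsilon+\sqrt C\,\max_j\chi_{S_j}(P)\qquad\text{whenever }dP/dP_0\le b.$$

The next example shows that the hypothesis of Theorem 1(a) cannot be weakened to $h(\varepsilon,\infty)=0$.

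EXAMPLE 3. Let $P_0$ be uniform on $[0,1)\times\{-1,1\}^{\mathbb N}$. Choose $p$ with $n\le2^p<2n$. Regard $2^p$ equal subintervals of $[0,1)$ as the leaves of a binary tree. A labeling $a$ of all nodes by three letters assigns to each leaf the word along its path from the root. Associate a different sign coordinate with each possible word. Let $f_a$ equal, over each leaf, the coordinate of its word, and let $\mathcal F_n=\{\pm f_a\}$.

Once the labels at height $j$ or more above the leaves are fixed, $f_a$ lies in a space of dimension $2^p3^j$. Hence $h(\varepsilon,2\cdot3^j)\le2^{2-j}\ln3$, so $h(\varepsilon,\infty)=0$.

Now put the uniform prior on the densities $1+f_a/2$, all of which lie in $K_n(1/2)$. Let $Z$ be the number of leaves whose words agree in two independent labelings. The likelihood ratio of the mixture has second moment

$$E(1+2^{-p}Z/4)^n\le Ee^{Z/4}=v_p,$$

where $v_0=(2+e^{1/4})/3$ and $v_{j+1}=(2+v_j^2)/3$. Since $1<v_0<2$, this sequence decreases to 1. So there is not even a uniformly consistent test.

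**6. An extension.** By the theorem of Schwartz (1965), the tests of Theorem 1 yield posterior consistency. The necessary condition of Theorem 3 also carries over to that problem.

THEOREM 4. *Suppose that $h(\varepsilon,\infty)>0$ for some $\varepsilon>0$. Then there are a $\delta>0$ and a prior, carried by countably many densities between $1/2$ and $3/2$, with the following properties. Every set $\{P:D(P_0\|P)<\gamma\}$, $\gamma>0$, has positive prior probability. With $P_0$-probability 1, the posterior probability of $\{P:d_n(P,P_0)\ge\delta\}$ has upper limit 1.*

PROOF. Apply Theorem 3 with a fixed $\eta<h(\varepsilon,\infty)$ and with $r$ tending to 0. We obtain an infinite set $\mathcal N$ of sample sizes and finitely supported priors $\nu_n$ on $K_n(\delta)$, $n\in\mathcal N$. Along no subsequence of $\mathcal N$ can the type I and average type II errors both be exponentially small.

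Let $\Lambda_n$ be the likelihood ratio of the $\nu_n$-mixture to $P_0^n$. Changing one observation changes $\ln\Lambda_n$ by at most $\ln3$, and $P_0^n\ln\Lambda_n\le0$. Suppose that $P_0^n\ln\Lambda_n\le-2cn$ along a subsequence, for some $c>0$. The test which rejects when $\Lambda_n>e^{-cn}$ has average type II error at most $e^{-cn}$. Its type I error is exponentially small by the bounded differences inequality. This is impossible, so $n^{-1}\ln\Lambda_n\to0$ in probability along $\mathcal N$.

Choose $Q_k\ne P_0$ with densities between $1/2$ and $3/2$ and with $D(P_0\|Q_k)\to0$. Let the prior be proportional to

$$\sum_{k\ge1}e^{-n_{k-1}}\big(\nu_{n_k}+\text{unit mass at }Q_k\big),$$

where $n_0=0$ and $n_1<n_2<\cdots$ are chosen recursively from $\mathcal N$. The support condition is clear.

Suppose that $n_1,\dots,n_{k-1}$ have been chosen. The measures $Q_1,\dots,Q_k$ and the atoms of $\nu_{n_1},\dots,\nu_{n_{k-1}}$ form a finite set not containing $P_0$. Their likelihood ratios therefore decay exponentially. The terms with index above $k$ have total weight at most $4e^{-n_k}$. By Markov's inequality, however they are chosen, they contribute at most $e^{-n_k/2}$ to the integrated likelihood ratio at time $n_k$, except with probability $4e^{-n_k/2}$.

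The remaining contribution is $e^{-n_{k-1}}\Lambda_{n_k}$, which is not exponentially small. So for $n_k$ large enough, the posterior probability of $K_{n_k}(\delta)$ at time $n_k$ exceeds $1-2^{-k}$ with probability at least $1-2^{-k}$. The Borel–Cantelli lemma completes the proof. □

## REFERENCES

ABDALLA, P., PAOURIS, G. and VERSHYNIN, R. (2026). On the geometry of Gaussian mean shift detection. arXiv:2611.14264.

BAKRY, D. and ÉMERY, M. (1985). Diffusions hypercontractives. *Lecture Notes in Math.* **1123** 177–206. Springer, Berlin.

BARAUD, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli* **8** 577–606.

BARAUD, Y., HUET, S. and LAURENT, B. (2003). Adaptive tests of linear hypotheses by model selection. *Ann. Statist.* **31** 225–251.

BARRON, A. R. (1989). Uniformly powerful goodness of fit tests. *Ann. Statist.* **17** 107–124.

BRASCAMP, H. J. and LIEB, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* **22** 366–389.

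DIAKONIKOLAS, I., GOULEAKIS, T., PEEBLES, J. and PRICE, E. (2018). Sample-optimal identity testing with high probability. In *Proc. 45th ICALP*. arXiv:1708.02728.

ELDAN, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* **23** 532–569.

GAO, L., JUNGE, M. and LARACUENTE, N. (2020). Fisher information and logarithmic Sobolev inequality for matrix-valued functions. *Ann. Henri Poincaré* **21** 3409–3478.

GUAN, Q. (2024). A note on Bourgain's slicing problem. arXiv:2412.09075.

HELFFER, B. and SJÖSTRAND, J. (1994). On the correlation for Kac-like models in the convex case. *J. Statist. Phys.* **74** 349–409.

HOEFFDING, W. and WOLFOWITZ, J. (1958). Distinguishability of sets of distributions. *Ann. Math. Statist.* **29** 700–718.

HUANG, D. and MEYN, S. (2013). Generalized error exponents for small sample universal hypothesis testing. *IEEE Trans. Inform. Theory* **59** 8157–8181.

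JIA, Z. and POLYANSKIY, Y. (2025). Testing and estimation in orthosymmetric Gaussian sequence model. arXiv:2507.16734.

LARSSON, M., RUF, J. and RAMDAS, A. (2026). A complete characterization of testable hypotheses. arXiv:2601.05217.

LE CAM, L. and SCHWARTZ, L. (1960). A necessary and sufficient condition for the existence of consistent estimates. *Ann. Math. Statist.* **31** 140–150.

LEPSKI, O., NEMIROVSKI, A. and SPOKOINY, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113** 221–253.

MCDIARMID, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics* 148–188. Cambridge Univ. Press.

NEYMAN, J. (1937). "Smooth test" for goodness of fit. *Skand. Aktuarietidskr.* **20** 149–199.

PANINSKI, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inform. Theory* **54** 4750–4755.

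RUDELSON, M. and VERSHYNIN, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* **18** no. 82.

SCHWARTZ, L. (1965). On Bayes procedures. *Z. Wahrsch. verw. Gebiete* **4** 10–26.

SUBAG, E. (2018). Free energy landscapes in spherical spin glasses. arXiv:1804.10576.

TEMLYAKOV, V. N. (1998). Nonlinear Kolmogorov widths. *Math. Notes* **63** 785–795.

VAPNIK, V. N. and CHERVONENKIS, A. Y. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* **16** 264–280.

ZHANG, X. (2026). Tilt and hide: Instance-optimal identity testing at every distance and confidence level. arXiv:2612.38951.
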